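\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calB}{\mathcal B}

\title{Adaptive Thresholds in Imbalanced Samples:\\ A Short Proof of Differentiability and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportional rule assigns an alarm threshold to each class of an imbalanced population. Steland (2025) showed that these thresholds are a Hadamard differentiable functional of the underlying distribution and that their nonparametric estimator is asymptotically normal. We read both assertions off a single identity. The proof uses neither the differentiability of the quantile map, nor the chain rule, nor the functional delta method, and it needs no preliminary consistency or rate argument. The same identity handles estimated means and variances and gives the almost sure validity of the bootstrap.
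\end{abstract}

\section{Introduction}

A screening or monitoring rule flags a standardized measurement $U$ when it exceeds a threshold. If the population consists of classes of very different size, one may want the rule to be more sensitive in the rare ones. The proportional rule of \citet{SRR2024} achieves this at a fixed overall false alarm rate. Its thresholds are quantiles of the law of $U$, taken at levels determined by the class probabilities. \citet{Steland2025} estimates both the law and the levels from a learning sample. The main theorem of that paper, Theorem~4.2, states that the underlying functional is Hadamard differentiable and that the estimator obeys a central limit theorem (CLT). The limit theorems given there for thresholds computed from residuals and for the bootstrap rest on it. For a subsequent use of adapted thresholds, to match conditional alarm rates, see \citet{Steland2026}.

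The original proof decomposes the functional into three maps and then applies the chain rule, the functional delta method and the Cram\'er--Wold device. Its analytic core, the joint differentiability of $(H,s)\mapsto H^{-1}(s)$, is used without proof. For fixed $s$ this is a classical result, see \citet[Lemma~21.3]{Vaart1998}, and \citet{BeareKaji2025} for a recent version in $L^1$. The textbook argument evaluates the perturbed distribution function at and just below its own unknown quantile. It therefore takes three stages: the quantile converges, it does so at the right rate, and the difference quotient has the asserted limit.

We instead evaluate the perturbed distribution function at a point chosen in advance, and only ask whether the value reaches the perturbed level. This turns the problem into determining the sign of a sum of three terms, each of which has an immediate limit. The device itself is old. It underlies the elementary proof of the CLT for a sample quantile, \citet[Section~2.3.3]{Serfling1980}, and the proof of the weak Bahadur representation by \citet{Ghosh1971}. Our observation is that one application of it yields Steland's entire theorem, including the differentiability, the estimated levels and the joint convergence.

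Section~\ref{Sec:Method} recalls the rule and its estimator, and Section~\ref{Sec:Main} states the main theorem. Sections~\ref{Sec:Res} and~\ref{Sec:Boot}, on which the main theorem does not depend, treat residuals and the bootstrap. All proofs are in Appendix~\ref{Sec:Proofs}.

\section{Methodology}
\label{Sec:Method}

Let $(U,Z)$ take values in $\R\times\R^q$, with c.d.f.\ $F$ and first marginal $\Psi=F_U$. An observation belongs to class $k\in\{1,\dots,K\}$ if the possibly latent covariate $Z$ falls in the rectangle $(a_k,b_k]$. The rectangles are disjoint, and their probabilities $p=(p_1,\dots,p_K)^\top$ sum to one.

For a nondecreasing right-continuous function $H$ and $\inf H<s<\sup H$, the set $\{x:H(x)\ge s\}$ is a closed half-line. Its endpoint is the quantile $H^{-1}(s)$. In other words,
\begin{equation}\label{Switch}
H^{-1}(s)\le x\quad\Longleftrightarrow\quad H(x)\ge s .
\end{equation}
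This switching relation is the only fact about quantiles that we use.

Given $\alpha\in(0,1)$, the proportional rule raises an alarm in class $k$ if $U$ exceeds
\[
c_k=\Psi^{-1}(s_k(p)),\qquad\text{where}\quad s_k(p)=\frac{(1-\alpha)p_k}{\|p\|_2^2}.
\]
The vector $p$ is called admissible if $0<s_k(p)<1$ for all $k$. For an arbitrary c.d.f.\ $G$ on $\R^{1+q}$ let $DG\in\R^K$ be its vector of class probabilities. If $DG$ is admissible, put
\[
T_k(G)=G_U^{-1}(s_k(DG)),\qquad T=(T_1,\dots,T_K)^\top .
\]
Thus $c=T(F)$. A c.d.f.\ $\hat F_n$ computed from the learning sample, for instance the empirical one, gives the estimator $\hat c_n=T(\hat F_n)$. The functionals in this paper are defined for all c.d.f.s uniformly close to $F$. Where an estimator is undefined it may be given any value; this event has probability tending to zero and will be ignored.

\section{Nonparametric estimation and differentiability}
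\label{Sec:Main}

\subsection{Preliminaries and assumptions}

Let $\calD$ be the closed linear span of the c.d.f.s on $\R^{1+q}$ in the supremum norm. It contains every uniform limit of quotients $(G_n-F)/t_n$ with c.d.f.s $G_n$. The maps $G\mapsto G_U=G(\cdot,\infty)$ and $G\mapsto DG$ extend to bounded linear maps on $\calD$, because each coordinate of $DG$ is a signed sum of $2^q$ values of $G(\infty,\cdot)$.

The functional $T$ is Hadamard differentiable at $F$ tangentially to $\calD_0\subset\calD$ if there is a continuous linear map $T_F'$ such that
\[
\frac{T(G_n)-T(F)}{t_n}\to T'_F(\Delta)
\]
whenever $0<t_n\to0$ and $G_n=F+t_n\Delta_n$ are c.d.f.s with $\Delta_n\to\Delta\in\calD_0$. We write $\Rightarrow$ for weak convergence in the sense of \citet[Chapter~18]{Vaart1998}. Inequalities between vectors are meant coordinatewise.

\medskip\noindent
\textbf{Assumption (B1):} $p$ is admissible, and $\Psi$ has a derivative $\psi_k>0$ at each $c_k$.

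\medskip\noindent
\textbf{Assumption (B2):} $\sqrt n(\hat F_n-F)\Rightarrow\calB$ in $\calD$, where $\calB$ is an $F$-Brownian bridge, i.e.\ a centered Gaussian process with covariance $F(x\wedge x')-F(x)F(x')$.

\medskip
These conditions cover Theorem~4.2 of \citet{Steland2025} in full. Condition (B2) is assumption (A4) there, and admissibility is part of (A3). Assumption (A2) asks for a positive continuous density throughout the interior of the support, which gives $\psi_k>0$ if the support is an interval. If the support has gaps, the existence and positivity of $\psi_k$ are implicit in that theorem, since its formula divides by $\Psi'(c_k)$.

As tangent space we take
\[
\calD_0=\{\Delta\in\calD:\ \Delta_U\text{ is continuous at }c_1,\dots,c_K\}.
\]
The process $\calB_U$ is distributed as a standard Brownian bridge composed with $\Psi$, so that $\calB\in\calD_0$ almost surely. Finally, the differential of the rational function $s_k$ at $p$ is
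\[
\dot s_k(d)=(1-\alpha)\,\frac{d_k\|p\|_2^2-2p_k\,p^\top d}{\|p\|_2^4},\qquad d\in\R^K .
\]

\subsection{Differentiability and central limit theorem}

\begin{theorem}[cf.\ \citealp{Steland2025}, Theorem~4.2]\label{ThMain}
Assume (B1).
\begin{itemize}
\item[(i)] $T$ is Hadamard differentiable at $F$ tangentially to $\calD_0$, with derivative
\[
T'_{k,F}(\Delta)=\frac{\dot s_k(D\Delta)-\Delta_U(c_k)}{\psi_k},\qquad 1\le k\le K .
\]
\item[(ii)] If (B2) holds as well, then $\sqrt n(\hat c_n-c)\Rightarrow T'_F(\calB)$ in $\R^K$.
\end{itemize}
\end{theorem}

Inserting $c_k$ and $\dot s_k$ gives exactly Steland's formula. Part (i) is somewhat stronger than the original statement: smoothness is required at $K$ points only, and the perturbed c.d.f.s may have jumps, as empirical ones do. The limit in (ii) is centered normal. If $e$ denotes the vector of class indicators of $Z$, its covariance matrix is that of the variables $(\dot s_k(e)-\mathbf 1_{\{U\le c_k\}})/\psi_k$, $1\le k\le K$.

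\section{Extension to estimation from residuals}
\label{Sec:Res}

Now let $F$ be the c.d.f.\ of $(X,Z)$, where the raw measurement $X$ still has to be standardized. We treat marginal standardization ($J=1$, $A_1=\R^q$) and class-wise standardization ($J=K$, $A_j=(a_j,b_j]$) together. For a c.d.f.\ $G$ and $1\le j\le J$, let $G_j(x)$ be the mass of $(-\infty,x]\times A_j$. Again, $G\mapsto G_j$ extends to a bounded linear map on $\calD$. Following \citet{Steland2025}, we truncate moments at some $0<\tau<\infty$:
\[
\mu_j(G)=\frac{\int_{[-\tau,\tau]}x\,dG_j(x)}{G_j(\infty)},\qquad
\sigma_j^2(G)=\frac{\int_{[-\tau,\tau]}x^2\,dG_j(x)}{G_j(\infty)}-\mu_j^2(G).
\]
Suppose that $\sigma_j(F)>0$ for all $j$. Integration by parts gives, for $r=1,2$,
\[
\int_{[-\tau,\tau]}x^r\,dG_j(x)=\tau^rG_j(\tau)-(-\tau)^rG_j((-\tau)-)-r\int_{-\tau}^\tau x^{r-1}G_j(x)\,dx .
\]
Hence, near $F$, both $\mu_j$ and $\sigma_j$ are smooth functions of three bounded linear functionals. Denote their differentials at $F$ by $\dot\mu_j$ and $\dot\sigma_j$. The distribution function of the standardized measurement and the thresholds are
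\[
\Psi_G(u)=\sum_{j=1}^J G_j\big(\mu_j(G)+\sigma_j(G)u\big),\qquad
\tilde T_k(G)=\Psi_G^{-1}(s_k(DG)).
\]
Put $c=\tilde T(F)$ and $\tilde c_n=\tilde T(\hat F_n)$. If $\hat F_n$ is the empirical c.d.f., then $\Psi_{\hat F_n}$ is the empirical c.d.f.\ of the residuals.

\medskip\noindent
\textbf{Assumption (B3):} $p$ is admissible, each $F_j$ has a derivative $f_{jk}$ at each point $x_{jk}=\mu_j(F)+\sigma_j(F)c_k$, and $\psi_k:=\sum_j\sigma_j(F)f_{jk}>0$.

\medskip
If $J=1$, or if the standardized measurement is independent of the class, each $F_j$ is a multiple of an affinely rescaled copy of $\Psi_F$. Then (B3) is just (B1) for $\Psi=\Psi_F$.

\begin{theorem}\label{ThRes}
Under (B3), $\tilde T$ is Hadamard differentiable at $F$, tangentially to those $\Delta\in\calD$ for which $\Delta_j$ is continuous at $x_{jk}$ for all $j,k$. The derivative is
\begin{equation}\label{DerRes}
\tilde T'_{k,F}(\Delta)=\frac1{\psi_k}\Big(\dot s_k(D\Delta)-\sum_{j=1}^J\big[\Delta_j(x_{jk})+f_{jk}\{\dot\mu_j(\Delta)+c_k\dot\sigma_j(\Delta)\}\big]\Big).
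\end{equation}
If (B2) holds as well, then $\sqrt n(\tilde c_n-c)\Rightarrow\tilde T'_F(\calB)$.
\end{theorem}

The case $J=K$ is only outlined in \citet{Steland2025}. The case $J=1$ is Theorem~5.2 there, with a corrected limit. That limit is expressed through the derivative of the standardization map printed in Theorem~5.1 of the same paper, which depends on $\Delta$ only through its truncated moments. But a perturbation $t\Delta$ that leaves these moments unchanged still alters $\Psi_F(u)$, by exactly $t\Delta_1(\mu_1(F)+\sigma_1(F)u)$. The sum in \eqref{DerRes} takes the place of the printed expression. We neither use nor reprove that auxiliary theorem on the multivariate residual process.

\section{Bootstrap}
\label{Sec:Boot}

Let $(X_i,Z_i)$, $i\ge1$, be i.i.d.\ with c.d.f.\ $F$, and let $\hat F_n$ be the empirical c.d.f.\ of the first $n$ pairs. Let $\hat F_n^*$ be the empirical c.d.f.\ of $n$ independent draws from $\hat F_n$, and put $\tilde c_n^*=\tilde T(\hat F_n^*)$. We use the bootstrap CLT of \citet{GineZinn1990} for the class of lower orthants: for almost every sample sequence, conditionally on it,
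\begin{equation}\label{GZ}
\sqrt n(\hat F_n^*-\hat F_n)\Rightarrow\calB .
\end{equation}
The following is Theorem~6.1 of \citet{Steland2025}, with the limit corrected as above.

\begin{theorem}\label{ThBoot}
Assume (B3), and let each $F_j$ be continuously differentiable near the points $x_{jk}$. Then, for almost every sample sequence, conditionally on it,
\[
\sqrt n(\tilde c_n^*-\tilde c_n)\Rightarrow\tilde T'_F(\calB).
\]
\end{theorem}

\appendix
\section{Proofs}
\label{Sec:Proofs}

\subsection{Proofs of Section~\ref{Sec:Main}}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
Let $0<t_n\to0$, let $G_n=F+t_n\Delta_n$ be c.d.f.s, and put $Y_n=(T(G_n)-c)/t_n$. Fix $y\in\R^K$. By \eqref{Switch},
\[
Y_{nk}\le y_k\quad\Longleftrightarrow\quad
W_{nk}:=\frac{G_{n,U}(c_k+t_ny_k)-s_k(DG_n)}{t_n}\ge0 .
\]
Since $\Psi$ is continuous at $c_k$, we have $\Psi(c_k)=s_k(p)$, and therefore
\begin{equation}\label{Key}
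W_{nk}=\frac{\Psi(c_k+t_ny_k)-\Psi(c_k)}{t_n}+\Delta_{n,U}(c_k+t_ny_k)-\frac{s_k(p+t_nD\Delta_n)-s_k(p)}{t_n}.
\end{equation}

(i) The map $T_F'$ is bounded and linear. Let $\Delta_n\to\Delta\in\calD_0$ and $L=T'_F(\Delta)$. The two quotients in \eqref{Key} tend to $\psi_ky_k$ and $\dot s_k(D\Delta)$. The middle term tends to $\Delta_U(c_k)$, because
\begin{equation}\label{Eval}
|\Delta_{n,U}(u)-\Delta_U(c_k)|\le\|\Delta_n-\Delta\|_\infty+|\Delta_U(u)-\Delta_U(c_k)| .
\end{equation}
Thus $W_{nk}\to\psi_k(y_k-L_k)$. Taking $y_k=L_k\pm\varepsilon$ gives $L_k-\varepsilon<Y_{nk}\le L_k+\varepsilon$ for all large $n$. Hence $Y_n\to L$.

(ii) Take $t_n=n^{-1/2}$, $G_n=\hat F_n$ and $L=T'_F(\calB)$. By \eqref{Eval}, the map $(\Delta,u)\mapsto\Delta_U(u)$ is almost surely continuous at $(\calB,c_k)$. So (B2) and the continuous mapping theorem give
\begin{equation}\label{Fidi}
\big(D\Delta_n,\ (\Delta_{n,U}(c_k+t_ny_k))_k\big)\Rightarrow\big(D\calB,\ (\calB_U(c_k))_k\big).
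\end{equation}
The last quotient in \eqref{Key} is $\dot s_k(D\Delta_n)+o_P(1)$, whence $W_n\Rightarrow(\psi_k(y_k-L_k))_k$. If no $y_k$ is an atom of $L_k$, it follows that
\begin{equation}\label{Orthant}
P(Y_n\le y)=P(W_n\ge0)\to P(L\le y).
\end{equation}
Such $y$ are dense in $\R^K$, so $Y_n\Rightarrow L$.
\end{proof}

Assumption (B2) entered only through \eqref{Fidi}. For the empirical c.d.f.\ of an i.i.d.\ sample, \eqref{Fidi} follows from the ordinary CLT in $\R^{2K}$, since $\Delta_{n,U}(c_k+t_ny_k)-\Delta_{n,U}(c_k)$ is centered with variance at most $|\Psi(c_k+t_ny_k)-\Psi(c_k)|\to0$. In that case (ii) needs no empirical process theory at all.

\subsection{Proofs of Sections~\ref{Sec:Res} and~\ref{Sec:Boot}}

\begin{proof}[Proof of Theorem~\ref{ThRes}]
With $G_n=F+t_n\Delta_n$ as before, put $Y_n=(\tilde T(G_n)-c)/t_n$ and
\[
x_{njk}=\mu_j(G_n)+\sigma_j(G_n)(c_k+t_ny_k).
\]
By (B3), $\Psi_F$ is continuous at $c_k$, so $\sum_jF_j(x_{jk})=s_k(p)$. Hence \eqref{Switch} shows that $Y_{nk}\le y_k$ if and only if $W_{nk}\ge0$, where now
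\begin{equation}\label{KeyRes}
W_{nk}=\sum_{j=1}^J\Big[\frac{F_j(x_{njk})-F_j(x_{jk})}{t_n}+\Delta_{n,j}(x_{njk})\Big]-\frac{s_k(p+t_nD\Delta_n)-s_k(p)}{t_n}.
\end{equation}
If $\Delta_n\to\Delta$ with $\Delta$ in the stated tangent space, then
\begin{equation}\label{Shift}
\frac{x_{njk}-x_{jk}}{t_n}=\dot\mu_j(\Delta_n)+c_k\dot\sigma_j(\Delta_n)+\sigma_j(F)y_k+o(1).
\end{equation}
The first quotient in \eqref{KeyRes} is $f_{jk}$ times \eqref{Shift}, up to $o(1)$, and $\Delta_{n,j}(x_{njk})\to\Delta_j(x_{jk})$ as in \eqref{Eval}. Therefore $W_{nk}\to\psi_k(y_k-\tilde T'_{k,F}(\Delta))$, and the choice $y_k=\tilde T'_{k,F}(\Delta)\pm\varepsilon$ proves differentiability.

For $G_n=\hat F_n$ and $t_n=n^{-1/2}$ the same expansions hold with remainders $o_P(1)$. Each $\calB_j$ is distributed as a standard Brownian bridge composed with $F_j$, and so is almost surely continuous at $x_{jk}$. As $x_{njk}\to x_{jk}$ in probability, the continuous mapping theorem gives $W_n\Rightarrow(\psi_k(y_k-L_k))_k$ with $L=\tilde T_F'(\calB)$. Conclude as in \eqref{Orthant}.
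\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThBoot}]
Let $t_n=n^{-1/2}$. We check that $\hat F_n$ can replace $F$ in \eqref{KeyRes}.

1) Almost surely, for all sequences $x_n\to x_{jk}$ and all $M<\infty$,
\begin{equation}\label{Local}
\sup_{|h|\le M}\Big|\frac{\hat F_{n,j}(x_n+t_nh)-\hat F_{n,j}(x_n)}{t_n}-f_{jk}h\Big|\to0 .
\end{equation}
This follows from a coarse form of the grid argument of \citet{Bahadur1966}. Split a compact interval around $x_{jk}$, on which $F_j$ is continuously differentiable, into $\lceil n^{2/3}\rceil$ equal cells. Each cell has $F_j$-mass $O(n^{-2/3})$. For a binomial count $N$, Bernstein's inequality reads $P(|N-EN|>v)\le2\exp\{-v^2/(2EN+2v/3)\}$. So the masses of a cell under $\hat F_{n,j}$ and $F_j$ differ by more than $\varepsilon n^{-2/3}$ with probability at most $2\exp(-C_\varepsilon n^{1/3})$, where $C_\varepsilon>0$. By the Borel--Cantelli lemma the largest difference is almost surely $o(n^{-2/3})$. An interval of length $O(t_n)$ consists of $O(n^{1/6})$ cells and parts of at most two more. Its two masses thus differ by $o(t_n)+O(n^{-2/3})=o(t_n)$, uniformly. The mean value theorem for $F_j$ now gives \eqref{Local}.

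2) Fix a sample sequence for which \eqref{GZ}, \eqref{Local} and the Glivenko--Cantelli convergence $\|\hat F_n-F\|_\infty\to0$ hold. Write $\Psi_n=\Psi_{\hat F_n}$ and $\hat p_n=D\hat F_n$. For small $\varepsilon>0$ we have $\Psi_n(c_k\pm\varepsilon)\to\Psi_F(c_k\pm\varepsilon)$, and these two limits lie strictly on either side of $s_k(p)=\lim s_k(\hat p_n)$. By \eqref{Switch}, $\tilde c_{nk}\to c_k$, and hence
\[
\tilde x_{njk}:=\mu_j(\hat F_n)+\sigma_j(\hat F_n)\tilde c_{nk}\to x_{jk}.
\]
Also by \eqref{Switch}, $\Psi_n(\tilde c_{nk}-t_n^2)<s_k(\hat p_n)\le\Psi_n(\tilde c_{nk})$. The outer terms differ by $o(t_n)$ in view of \eqref{Local}, so
\[
\sum_j\hat F_{n,j}(\tilde x_{njk})=s_k(\hat p_n)+o(t_n).
\]

3) Put $G_n=\hat F_n^*=\hat F_n+t_n\Delta_n$ and $x_{njk}=\mu_j(G_n)+\sigma_j(G_n)(\tilde c_{nk}+t_ny_k)$. By \eqref{Switch} and step 2, $\sqrt n(\tilde c^*_{nk}-\tilde c_{nk})\le y_k$ if and only if $W_{nk}\ge0$, where
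\begin{align*}
W_{nk}&=\sum_{j=1}^J\Big[\frac{\hat F_{n,j}(x_{njk})-\hat F_{n,j}(\tilde x_{njk})}{t_n}+\Delta_{n,j}(x_{njk})\Big]\\
&\qquad-\frac{s_k(\hat p_n+t_nD\Delta_n)-s_k(\hat p_n)}{t_n}+o(1).
\end{align*}
Here $\Delta_n\Rightarrow\calB$ by \eqref{GZ}. The maps $s_k\circ D$, $\mu_j$ and $\sigma_j$ are continuously differentiable functions of finitely many bounded linear functionals. Up to terms vanishing in conditional probability, the last quotient therefore equals $\dot s_k(D\Delta_n)$, and $(x_{njk}-\tilde x_{njk})/t_n$ equals the right side of \eqref{Shift}. With \eqref{Local} in place of the differentiability of $F_j$, we again obtain $W_n\Rightarrow(\psi_k(y_k-L_k))_k$ for $L=\tilde T'_F(\calB)$. Conclude as in \eqref{Orthant}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bahadur(1966)]{Bahadur1966}
Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics} 37, 577--580.

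\bibitem[Beare and Kaji(2025)]{BeareKaji2025}
Beare, B.~K. and T.~Kaji (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

\bibitem[Ghosh(1971)]{Ghosh1971}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.

\bibitem[Gin\'e and Zinn(1990)]{GineZinn1990}
Gin\'e, E. and J.~Zinn (1990). Bootstrapping general empirical measures. \emph{Annals of Probability} 18, 851--869.

\bibitem[Serfling(1980)]{Serfling1980}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. New York: Wiley.

\bibitem[Steland(2025)]{Steland2025}
Steland, A. (2025). Adaptive thresholds for monitoring and screening in imbalanced samples: Optimality and boosting sensitivity. arXiv:2510.08035.

\bibitem[Steland(2026)]{Steland2026}
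Steland, A. (2026). Context-adaptive thresholding for conditionally representative monitoring and classification. arXiv:2609.26652.

\bibitem[Steland et~al.(2024)]{SRR2024}
Steland, A., E.~Rafaj{\l}owicz, and W.~Rafaj{\l}owicz (2024). General adapted-threshold monitoring in discrete environments and rules for imbalanced classes. \emph{Statistica Neerlandica}.

\bibitem[van~der Vaart(1998)]{Vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
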